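# Wavenumber-uniform error estimates for deep neural network solutions of oscillatory Fredholm integral equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Xu bounded the error of a deep neural network (DNN) solution of the Fredholm equation with kernel $\lambda e^{i\kappa|s-t|}$ by the training loss and the quadrature error. Their constant is independent of the wavenumber $\kappa$ under a stability hypothesis, which they verified for $|\lambda|<1/2$. We prove the hypothesis for every kernel $K(s,t)e^{i\kappa|s-t|}$ with $K$ continuous. We also find the limit of the stability constant, characterize the uniform grids that are stable for all kernels, and locate the onset of stability. For smooth data, the quadrature term of their model with $p$ subintervals has exact order $\kappa/p^2$. Finally, we construct a quadrature with $N$ points for which the error is bounded by a constant times the training loss plus $N^{-m}$, where $m$ is the smoothness of the amplitudes. Here $N$ need not grow with $\kappa$, and the order is optimal.

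**Keywords:** oscillatory Fredholm integral equation, deep neural network, uniform stability, numerical quadrature

## 1. Introduction

This paper concerns the extent to which a small training loss guarantees an accurate DNN solution of an oscillatory Fredholm integral equation of the second kind. The loss is computed with a quadrature rule. The answer therefore depends on the stability and the accuracy of that rule at large wavenumbers.

Jiang and Xu [4] studied this question for the kernel $\lambda e^{i\kappa|s-t|}$ and the compound trapezoidal rule. Their main estimate assumes that the inverse of the discretization matrix is bounded independently of $\kappa$. They verified this by a Neumann series for $|\lambda|<1/2$ with limited oversampling, while for larger $\lambda$ their computations showed linear growth in $\kappa$. Moreover, their bound on the quadrature error does not tend to zero when the number of points per wavelength is fixed, as it is in their experiments. The sequel [5] treats variable kernels and multi-grade networks and gives upper and lower error bounds. It obtains discrete solvability from the theory of collectively compact operators, which concerns refinement at a fixed wavenumber. To our knowledge, the hypothesis of [4] has remained open.

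More is known about the equation before discretization. Ursell [10] bounded its inverse operator uniformly for large $\kappa$ by means of two Volterra equations. Brunner, Iserles and Nørsett [2] refined his asymptotic result and described the spectrum. Wang and Xu [11] identified the oscillatory structure of the solution and built Galerkin methods that converge uniformly in $\kappa$. These results concern exact integrals, whereas a training loss uses point values and is subject to aliasing. We borrow Ursell's approximate inverse and the oscillatory spaces of Wang and Xu, and adapt both to point values.

We improve the main theorem of [4] in two stages. First we leave the learning model unchanged. We remove the hypothesis for every continuous kernel and every oversampling factor, and obtain the sharp quadrature term $\kappa/p^2$ (Theorem 6.1 and Corollary 6.2). The growth observed in [4] turns out to be a transient, which ends at a wavenumber of order $\lambda e^{2\lambda}$. Then we change the quadrature and obtain the optimal term $N^{-m}$, with a sample size $N$ independent of $\kappa$ (Theorem 7.3).

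The paper has eight sections. Section 2 describes the equation and the learning model. Section 3 estimates the trapezoidal error, and Section 4 proves stability. Section 5 examines constant kernels in detail. In Section 6 we derive the error estimate for the DNN solution. Section 7 presents the new quadrature, and Section 8 contains concluding remarks.

## 2. Oscillatory Integral Equation and DNN Learning Model

In this section we fix notation and recall the estimate to be improved.

Let $I:=[-1,1]$ and $\kappa\ge1$, and let $K\in C(I^2)$ be nonzero and independent of $\kappa$. Given $f\in C(I)$, we seek $y\in C(I)$ with

$$
(\mathcal I-\mathcal K)y=f,\qquad (\mathcal Kg)(s):=\int_I K(s,t)e^{i\kappa|s-t|}g(t)\,dt. \tag{2.1}
$$

We write $\Lambda:=\|K\|_\infty$. If $K$ is Lipschitz, $\Lambda_1$ denotes a Lipschitz constant in each variable separately. If $K\in C^m(I^2)$, we put $A_m:=\max_{0\le l\le m}\|\partial_t^lK\|_\infty$.

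Convergence rates will be stated under the regularity assumption of [4], which is motivated by [11]. For $m\ge1$, let $\mathcal O^m_\kappa(\tau)$ consist of the functions

$$
y(s)=\sum_{\alpha=-1}^{1}u_\alpha(s)e^{i\alpha\kappa s},\qquad u_\alpha\in W^{m,\infty}(I),\quad \|u_\alpha^{(l)}\|_\infty\le\tau\quad(0\le l\le m).
$$

A learning model consists of $N$ training points $x_j$ and a quadrature operator $\mathcal Q$ that replaces $\mathcal K$. The two real outputs of a network form a complex function $Y$, which is trained to reduce the loss $\|e\|_N$, where

$$
e:=f-(\mathcal I-\mathcal Q)Y,\qquad \|g\|_N^2:=\frac1N\sum_j|g(x_j)|^2 .
$$

Our error bounds hold for every $Y\in C(I)$. They therefore apply to single-grade and multi-grade networks, at any stage of training.

We denote the quadrature error by $d:=(\mathcal K-\mathcal Q)y$. We also use the iterated solution $\widehat Y:=f+\mathcal QY=Y+e$, a classical device [1, 9]. The definitions give

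$$
(\mathcal I-\mathcal Q)(y-Y)=e+d,\qquad y-\widehat Y=d+\mathcal Q(y-Y). \tag{2.2}
$$

The model of [4], used in Sections 3–6, is as follows. For $p,q\in\mathbb N$ let $h:=2/p$, $N:=qp+1$ and $x_j:=-1+jh/q$ for $0\le j\le qp$. The points $x_j$ with $q\mid j$ are the quadrature nodes. Put $w_0=w_{qp}:=h/2$, put $w_j:=h$ at the other nodes, and put $w_j:=0$ otherwise. Then $\mathcal Q=\mathcal K_p$, where

$$
(\mathcal K_pg)(s):=\sum_lw_lK(s,x_l)e^{i\kappa|s-x_l|}g(x_l).
$$

On vectors of point values, $\mathcal I-\mathcal K_p$ acts by the $N\times N$ matrix

$$
\mathbf M:=\mathbf I-\big[w_lK(x_j,x_l)e^{i\kappa|x_j-x_l|}\big]_{j,l}.
$$

We set $|g|_w:=\sum_jw_j|g(x_j)|$ and use the same notation for vectors. Since $\sum w_j=2$, $\sum w_j^2\le2h$ and $Nh\le4q$,

$$
|g|_w\le2\|g\|_\infty,\qquad |g|_w\le3\sqrt q\,\|g\|_N,\qquad \|\mathcal K_pg\|_\infty\le\Lambda|g|_w. \tag{2.3}
$$

In [4], $K\equiv\lambda$ and $p=\lceil\gamma\kappa^\beta\rceil$ with $\gamma\ge3$ and $\beta\ge1$. Hypothesis 5.1 there asserts that $\|\mathbf M^{-1}\|_2\le C$ for all large $\kappa$ at which $\mathbf M$ is invertible. Under this hypothesis, Sections 4 and 5 of [4] give, for $y\in\mathcal O^m_\kappa(\tau)$,

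$$
\|y-Y\|_N\le C\left(\|e\|_N+\frac{132|\lambda|\tau}{5\gamma\kappa^\beta}+\frac{81|\lambda|\tau\,3^m}{5\gamma^m\kappa^{m(\beta-1)}}\right). \tag{2.4}
$$

The hypothesis is verified there when $4|\lambda|^2(q+1/\lceil\gamma\rceil)<1$.

## 3. Error of the Trapezoidal Quadrature

This section determines the order of $d$. The gain over (2.4) comes from cancellation in the Peano kernel.

**Proposition 3.1.** Let $p\ge\kappa$. If $K\in C^2(I^2)$ and $y\in\mathcal O^2_\kappa(\tau)$, then $\|d\|_\infty\le96A_2\tau\kappa/p^2$. If $K\in C^1(I^2)$ and $y\in\mathcal O^1_\kappa(\tau)$, then $\|d\|_\infty\le60A_1\tau/p$.

*Proof.* Let $b(t):=\{(t+1)/h\}-\frac12$, where the braces denote the fractional part. For a Lipschitz function $g$, integration by parts on each cell gives

$$
\sum_lw_lg(x_l)-\int_Ig=h\int_Ib\,g'. \tag{3.1}
$$

Fix $s$ and $\alpha$. Take $g(t)=v(t)e^{i\kappa(|s-t|+\alpha t)}$ with $v:=K(s,\cdot)u_\alpha$. On each of the intervals $J=[-1,s]$ and $J=[s,1]$, the function $g$ is a unimodular constant times $v(t)e^{i\omega t}$, where $|\omega|\le2\kappa\le4/h$.

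In $L^2(I)$ we have $b(t)=-\sum_{n\ne0}e^{2\pi in(t+1)/h}/(2\pi in)$. Termwise integration shows that $b(t)e^{i\omega t}$ has a primitive bounded by

$$
\sum_{n\ne0}\frac{h}{2\pi|n|(2\pi|n|-4)}\le\frac{\pi h}{6(2\pi-4)}<\frac h4 .
$$

Hence, for Lipschitz $\psi$,

$$
\Big|\int_Jb(t)e^{i\omega t}\psi(t)\,dt\Big|\le\frac h4\big(2\|\psi\|_\infty+|J|\,\|\psi'\|_\infty\big). \tag{3.2}
$$

In the first case take $\psi=v'+i\omega v$. Then $\|\psi\|_\infty\le4\kappa A_2\tau$ and $\|\psi'\|_\infty\le8\kappa A_2\tau$, so (3.1) has modulus at most $8\kappa h^2A_2\tau$.

In the second case apply (3.2) to $\psi=i\omega v$ and estimate the term with $v'$ directly. This gives the bound $(4\kappa h^2+2h)A_1\tau\le10hA_1\tau$. Summing over the three values of $\alpha$ proves both claims. ∎

The order $\kappa/p^2$ is attained by the simplest solution.

**Proposition 3.2.** If $K\equiv\lambda$, $y\equiv1$ and $p\ge\kappa$, then $|d|_w\ge|\lambda|\kappa/(6p^2)$.

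*Proof.* Put $\theta:=\kappa h\in(0,2]$. On each cell, the trapezoidal value of $\int e^{i\omega t}dt$ is $\frac{\omega h}2\cot\frac{\omega h}2$ times the exact value. At a node $s$ we therefore have

$$
d(s)=\lambda\Big(1-\frac\theta2\cot\frac\theta2\Big)\frac{2(e^{i\kappa}\cos\kappa s-1)}{i\kappa}.
$$

We use $1-x\cot x\ge x^2/3$ on $(0,\pi)$ and $2(1-|\cos x|)\ge\sin^2x$ to obtain $|d(s)|\ge|\lambda|\kappa\sin^2(\kappa s)/(3p^2)$. Since $|\theta\cot\theta|\le1$,

$$
\sum_jw_j\sin^2\kappa x_j=1-\theta\cot\theta\,\frac{\sin2\kappa}{2\kappa}\ge\frac12 .
$$

The claim follows. ∎

## 4. Stability of the Discrete Equation

In this section we show that stability is governed by the quantity

$$
\sigma:=\frac{|\sin\kappa h|}{h}.
$$

Note that $\sigma\le1/h$, and that $\sigma\ge0.45\kappa$ when $p\ge\kappa$.

Write $\mathbf M=\mathbf I-\mathbf L-\mathbf D-\mathbf U$, where $\mathbf L$ is strictly lower triangular, $\mathbf D$ is diagonal and $\mathbf U$ is strictly upper triangular. Put

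$$
\mathbf R_L:=(\mathbf I-\mathbf L)^{-1}-\mathbf I,\qquad \mathbf R_U:=(\mathbf I-\mathbf U)^{-1}-\mathbf I .
$$

We first bound these two matrices.

**Lemma 4.1.** For $\mathbf R\in\{\mathbf R_L,\mathbf R_U\}$ we have $|\mathbf R_{jl}|\le\Lambda e^{2\Lambda}w_l$ and $|\mathbf R\mathbf v|_w\le(e^{2\Lambda}-1)|\mathbf v|_w$.

*Proof.* Expand $\mathbf R_L=\sum_{n\ge1}\mathbf L^n$ as a sum over decreasing chains of indices. For $j>l$ this gives

$$
|(\mathbf R_L)_{jl}|\le\Lambda w_l\prod_{l<k<j}(1+\Lambda w_k),
$$

which proves the first bound. By telescoping,

$$
\sum_{j>l}w_j|(\mathbf R_L)_{jl}|\le w_l\Big(\prod_{k>l}(1+\Lambda w_k)-1\Big)\le w_l(e^{2\Lambda}-1),
$$

which proves the second. For $\mathbf R_U$, reverse the order of the indices. ∎

The matrices $\mathbf L$ and $\mathbf U$ need not be small, but their products are. This follows from an estimate of oscillatory sums.

**Lemma 4.2.** Let $\sigma>0$, let $F$ be Lipschitz on $I$, and let $J$ be a set of consecutive indices. Then

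$$
\Big|\sum_{k\in J}w_kF(x_k)e^{\pm2i\kappa x_k}\Big|\le\frac{\|F\|_\infty+2\operatorname{Lip}F}{\sigma}.
$$

The same bound holds when every $w_k$ is replaced by $h/q$.

*Proof.* A geometric sum $h\sum_te^{\pm2i\kappa t}$ over a finite progression of step $h$ has modulus at most $1/\sigma$. For $F\equiv1$, the sum with weights $w_k$ is the average of two such sums, and the sum with weights $h/q$ is the average of $q$ of them. Summation by parts gives the general case. ∎

**Lemma 4.3.** There is $\varepsilon=\varepsilon_K(\sigma)$, tending to zero as $\sigma\to\infty$, such that

$$
|(\mathbf{LU})_{jl}|,\ |(\mathbf{UL})_{jl}|\le\varepsilon w_l,\qquad |(\mathbf{LU}^*)_{jl}|\le\varepsilon h,\qquad |(\mathbf L^*\mathbf U)_{jl}|\le\varepsilon qh .
$$

If $K$ is Lipschitz, one may take $\varepsilon=\Lambda(\Lambda+4\Lambda_1)/\sigma$.

*Proof.* Write $K_{jl}:=K(x_j,x_l)$. Up to unimodular factors, the four entries are, in order,

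$$
w_l\sum_{k<\min(j,l)}w_kK_{jk}K_{kl}e^{-2i\kappa x_k},\qquad w_l\sum_{k>\max(j,l)}w_kK_{jk}K_{kl}e^{2i\kappa x_k},
$$

$$
h\sum_{l<k<j}w_kK_{jk}\overline{K_{lk}}e^{-2i\kappa x_k},\qquad w_jw_l\sum_{j<k<l}\overline{K_{kj}}K_{kl}e^{-2i\kappa x_k}.
$$

In the third we used $w_k^2=hw_k$ for $0<k<qp$. If $K$ is Lipschitz, Lemma 4.2 applies with $\|F\|_\infty\le\Lambda^2$ and $\operatorname{Lip}F\le2\Lambda\Lambda_1$.

For continuous $K$, choose a Lipschitz kernel within uniform distance $\eta\le1$ of $K$. The weights in each sum, $w_k$ or $h/q$, total at most $2$. The bounds therefore hold with $\varepsilon=2\eta(2\Lambda+1)+c_{K,\eta}/\sigma$. Take the infimum over $\eta$. ∎

We can now prove the hypothesis of [4] for all continuous kernels.

**Theorem 4.4.** There is $\sigma_0>0$, depending only on $K$, with the following property. Whenever $\sigma\ge\sigma_0$, the matrix $\mathbf M$ is invertible and

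$$
|\mathbf v|_w\le4e^{2\Lambda}|\mathbf M\mathbf v|_w\quad(\mathbf v\in\mathbb C^N),\qquad \|\mathbf M^{-1}\|_2\le1+12\sqrt q\,\Lambda e^{2\Lambda}.
$$

If $K$ is Lipschitz, one may take $\sigma_0=4\Lambda(1+2\Lambda+8\Lambda_1)e^{2\Lambda}$.

*Proof.* Let $\mathbf P:=\mathbf I+\mathbf R_L+\mathbf R_U$. This is the discrete counterpart of Ursell's approximate inverse [10]. We have

$$
(\mathbf I+\mathbf R_L)(\mathbf I-\mathbf L-\mathbf U)=\mathbf I-\mathbf U-(\mathbf I+\mathbf R_L)\mathbf{LU},
$$

and the same identity holds with $L$ and $U$ exchanged. Hence

$$
\mathbf{PM}=\mathbf I-\mathbf E,\qquad \mathbf E:=(\mathbf I+\mathbf R_L)\mathbf{LU}+(\mathbf I+\mathbf R_U)\mathbf{UL}+\mathbf{PD}. \tag{4.1}
$$

Lemmas 4.1 and 4.3 and the inequality $h\le1/\sigma$ give

$$
|\mathbf P\mathbf v|_w\le2e^{2\Lambda}|\mathbf v|_w,\qquad |\mathbf E\mathbf v|_w\le e^{2\Lambda}(4\varepsilon+2\Lambda/\sigma)|\mathbf v|_w .
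$$

Choose $\sigma_0$ so that the last coefficient is at most $1/2$ for $\sigma\ge\sigma_0$. The stated value does this when $K$ is Lipschitz. Then $|\mathbf v|_w\le2|\mathbf{PM}\mathbf v|_w\le4e^{2\Lambda}|\mathbf M\mathbf v|_w$.

By (2.3), each entry of $\mathbf v-\mathbf M\mathbf v$ has modulus at most

$$
\Lambda|\mathbf v|_w\le12\sqrt q\,\Lambda e^{2\Lambda}N^{-1/2}\|\mathbf M\mathbf v\|_2 .
$$

This proves invertibility and the bound on $\|\mathbf M^{-1}\|_2$. ∎

We next identify the best asymptotic constant and show that the condition on $\sigma$ is necessary. Define the Volterra operators

$$
(V_+g)(s):=\int_{-1}^sK(s,t)g(t)\,dt,\qquad (V_-g)(s):=\int_s^1K(s,t)g(t)\,dt .
$$

On $L^2(I)^q$ let $\mathcal V_\pm(g_0,\dots,g_{q-1}):=(V_\pm g_0,\dots,V_\pm g_0)$. These operators are quasinilpotent, so

$$
C_q(K):=\max_\pm\|(\mathcal I-\mathcal V_\pm)^{-1}\|
$$

is finite. We set $\|\mathbf M^{-1}\|_2:=\infty$ when $\mathbf M$ is singular.

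**Theorem 4.5.** Fix $q$ and consider any sequence of pairs $(\kappa,p)$.

(a) If $\sigma\to\infty$, then $\|\mathbf M^{-1}\|_2\to C_q(K)$ for every continuous $K$.

(b) If $\sigma\not\to\infty$, then $\limsup\|\mathbf M^{-1}\|_2=\infty$ for some constant kernel.

*Proof.* (a) We begin with the triangular parts. Conjugation by $\operatorname{diag}(e^{i\kappa x_j})$ shows that $\mathbf L$ is unitarily equivalent to the matrix $\mathbf L_0$ obtained by setting $\kappa=0$.

Embed $\mathbb C^N$ isometrically in $L^2(\mathbb R)^q$ by giving component $b$ the value $h^{-1/2}v_{aq+b}$ on $[x_{aq},x_{aq}+h)$, and the value zero where none is assigned. Extended by zero, $\mathbf L_0$ becomes an integral operator. Its kernel entries are bounded by $\Lambda$ and supported in $[-1,3]^2$. Since $h\to0$, they converge almost everywhere to those of $\mathcal V_+$. The operators therefore converge in Hilbert–Schmidt norm.

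Extension by zero replaces the norm of each inverse by its maximum with $1$. This changes nothing, because the inverses have spectrum $\{1\}$. Thus

$$
\|\mathbf I+\mathbf R_L\|_2\to\|(\mathcal I-\mathcal V_+)^{-1}\|,\qquad \|\mathbf I+\mathbf R_U\|_2\to\|(\mathcal I-\mathcal V_-)^{-1}\|, \tag{4.2}
$$

the second limit being proved in the same way.

A matrix with entries bounded by $ch$ has spectral norm at most $4qc$. By Lemmas 4.1 and 4.3, $\mathbf R_L$ and $\mathbf R_U$ are bounded and $\|\mathbf E\|_2\to0$. Hence $\mathbf M^{-1}=\mathbf P+o(1)$ by (4.1).

We have $\mathbf R_L=\mathbf L(\mathbf I+\mathbf R_L)=(\mathbf I+\mathbf R_L)\mathbf L$, and likewise for $\mathbf R_U$. Lemma 4.3 therefore shows that $\mathbf R_L\mathbf R_U$, $\mathbf R_U\mathbf R_L$, $\mathbf R_L\mathbf R_U^*$ and $\mathbf R_L^*\mathbf R_U$ tend to zero. Put $\mathbf G_L:=(\mathbf I+\mathbf R_L)^*(\mathbf I+\mathbf R_L)$ and define $\mathbf G_U$ similarly. Then

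$$
\mathbf P^*\mathbf P=\mathbf G_L+\mathbf G_U-\mathbf I+o(1),\qquad (\mathbf G_L-\mathbf I)(\mathbf G_U-\mathbf I)=o(1).
$$

Expanding powers, we obtain for each fixed $n$

$$
(\mathbf P^*\mathbf P)^n+\mathbf I=\mathbf G_L^n+\mathbf G_U^n+o(1).
$$

The matrices $\mathbf G_L$ and $\mathbf G_U$ are positive, and $\|\mathbf P\|_2\ge1$ because $\mathbf P$ has unit diagonal. With (4.2) this yields

$$
\tfrac12C_q(K)^{2n}-o(1)\le\|\mathbf P\|_2^{2n}\le2C_q(K)^{2n}+o(1).
$$

Pass to the limit along the sequence, take $2n$-th roots, and let $n\to\infty$.

(b) Pass to a subsequence on which $\sigma$ is bounded. Let $\mathbf B$ be the matrix $[w_le^{i\kappa|x_j-x_l|}]$ restricted to the $p+1$ nodes. For $K\equiv\lambda$, each eigenvalue $\mu$ of $\mathbf B$ gives an eigenvalue $1-\lambda\mu$ of $\mathbf M$, since the other weights vanish. It suffices to find eigenvalues converging along a subsequence to some $\mu_*\ne0$, and then to take $\lambda=1/\mu_*$.

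If $p$ is bounded along a subsequence, then $\operatorname{tr}\mathbf B=2$ provides an eigenvalue with $2/(p+1)\le|\mu|\le2$, and compactness applies.

Otherwise $p\to\infty$. Write $\kappa h=n\pi+\kappa'h$ with $n\in\mathbb Z$ and $|\kappa'h|\le\pi/2$. Then $|\kappa'|\le\pi\sigma/2$, so we may assume $\kappa'\to a\in\mathbb R$. Conjugation by a diagonal matrix of signs replaces $\kappa$ by $\kappa'$ in $\mathbf B$. As in part (a), the resulting matrices converge in norm to the integral operator $\mathcal B$ with kernel $e^{ia|s-t|}$ on $I^2$. Now

$$
\operatorname{tr}\mathcal B^2=2\int_0^2(2-x)e^{2iax}\,dx .
$$

This equals $4$ if $a=0$. Otherwise its imaginary part is $(4a-\sin4a)/(2a^2)\ne0$.

By Lidskii's theorem, the trace of a trace class operator is the sum of its eigenvalues. Hence $\mathcal B$ has an eigenvalue $\mu_*\ne0$. This eigenvalue is isolated, so norm convergence makes it a limit of eigenvalues of the matrices $\mathbf B$. ∎

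## 5. Onset of Stability for Constant Kernels

The threshold in Theorem 4.4 is exponential in $\Lambda$. In this section we show that this is unavoidable, and we explain the growth reported in [4]. The calculation uses the tridiagonal inverse of the Kac–Murdock–Szegő matrix [6]. It is a discrete relative of the spectral analysis in [2].

Let $K\equiv\lambda$, $q=1$ and $p\ge3\kappa$, and put $\theta:=\kappa h\le2/3$ and $\xi:=|\lambda|^2/\kappa$. All implied constants in this section are absolute.

**Proposition 5.1.** Suppose that $\operatorname{Re}\lambda\ge1$, $|\operatorname{Im}\lambda|\le3$, and $\xi$ is below a sufficiently small absolute constant. There is a number $Z$, holomorphic in $\lambda$, with

$$
Z=-\frac{i\lambda e^{2\lambda}}{2\kappa}\,\theta\cot\theta\;e^{2i\kappa}\,(1+O(\xi)), \tag{5.1}
$$

such that $\mathbf M$ is singular exactly when $Z=\pm1$. Otherwise

$$
\|\mathbf M^{-1}\|_2=(1+O(\xi))\,\frac{|\lambda|\sinh(2\operatorname{Re}\lambda)}{\operatorname{Re}\lambda\;\min_\pm|1\pm Z|}+O(1). \tag{5.2}
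$$

*Proof.* The holomorphic function $F(\zeta):=(\cos\theta-\cos(\theta+\theta\zeta))/(\theta\sin\theta)$ equals $\zeta+O(\zeta^2)$ on the unit disc, uniformly in $\theta$. Hence $F(\zeta)=-i\lambda/\kappa$ has a solution $\zeta=-i\lambda/\kappa+O(|\lambda|^2/\kappa^2)$ that is holomorphic in $\lambda$. Define

$$
k:=\kappa(1+\zeta),\qquad \phi:=kh,\qquad \rho:=\frac{\sin\phi-\sin\theta}{\sin\phi+\sin\theta},\qquad Z:=\rho e^{2ik}.
$$

Then

$$
\cos\phi=\cos\theta+i\lambda h\sin\theta,\qquad k=\kappa-i\lambda+O(\xi),\qquad \frac{\sin\phi}{\sin\theta}=1+\zeta\theta\cot\theta+O(\zeta^2).
$$

The last two relations give (5.1).

Let $\mathbf T$ be the tridiagonal matrix with off-diagonal entries $1$ and diagonal entries $-2\cos\phi$, except that the first and last diagonal entries are $i\sin\theta-\cos\phi$. Let $\mathbf T_0$ be the same matrix with $\theta$ in place of $\phi$, and let $\mathbf W:=\operatorname{diag}(w_j)$. Direct multiplication gives $\mathbf T_0[e^{i\theta|j-l|}]=2i\sin\theta\,\mathbf I$. Thus $\mathbf T_0$ is invertible and

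$$
\mathbf T_0\mathbf M=\mathbf T_0-2i\lambda\sin\theta\,\mathbf W=\mathbf T. \tag{5.3}
$$

Every row of $\mathbf T\mathbf v$ has the form $v_{j+1}-2v_j\cos\phi+v_{j-1}$, provided that we set

$$
v_{-1}=(\cos\phi+i\sin\theta)v_0,\qquad v_{p+1}=(\cos\phi+i\sin\theta)v_p. \tag{5.4}
$$

Since $(1-\rho)\sin\phi=(1+\rho)\sin\theta$, the values of $\chi(s):=e^{iks}+Ze^{-iks}$ at $s=-1+jh$ satisfy the second condition in (5.4). If $Z=\pm1$, then $\chi$ is even or odd, so they also satisfy the first. As $\chi(1)\ne0$, the matrices $\mathbf T$ and $\mathbf M$ are then singular.

For $Z\ne\pm1$ put

$$
G(s,t):=-e^{-ik|s-t|}+\frac{2\cos ks\cos kt}{1-Z}+\frac{2\sin ks\sin kt}{1+Z}.
$$

We have $G(-s,-t)=G(s,t)$, and for $s\ge t$,

$$
G(s,t)=\chi(s)\Big(\frac{\cos kt}{1-Z}-\frac{i\sin kt}{1+Z}\Big).
$$

Therefore $v_j:=G(-1+jh,x_l)$ satisfies (5.4). It also satisfies $v_{j+1}-2v_j\cos\phi+v_{j-1}=2i\delta_{jl}\sin\phi$. Hence $\mathbf T^{-1}=[G(x_j,x_l)]/(2i\sin\phi)$, and (5.3) gives

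$$
\mathbf M^{-1}=\mathbf I+\lambda\frac{\sin\theta}{\sin\phi}\,[G(x_j,x_l)]\,\mathbf W .
$$

Write $k=a-ib$ with $a,b$ real, so that $b=\operatorname{Re}\lambda+O(\xi)$. Estimating row and column sums shows that the first term of $G$ contributes a matrix of norm $O(|\lambda|(h+1/b))=O(1)$.

The other two terms have rank one. They act on the mutually orthogonal spaces of even and odd vectors, so the norm of their sum is the larger of their norms. The functions $2|\cos ks|^2$ and $2|\sin ks|^2$ equal $\cosh2bs\pm\cos2as$, and summing geometric series gives

$$
h\sum_j\cosh2bx_j=\frac{\sinh2b}{b}(1+O(bh)),\qquad h\sum_j\cos2ax_j=O(1/\kappa).
$$

Changing the two end weights causes a relative change of $O(bh)=O(\xi)$. For both $\mathbf c=[\cos kx_j]$ and $\mathbf c=[\sin kx_j]$ we conclude that

$$
2\|\mathbf c\|_2\|\mathbf W\mathbf c\|_2=(1+O(\xi))\frac{\sinh2b}{b}.
$$

This proves (5.2). ∎

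For large real $\lambda$, put $\kappa_*:=\frac12\lambda e^{2\lambda}\theta\cot\theta$. When $\lambda^2\ll\kappa\ll\kappa_*$, formula (5.2) gives the linear growth

$$
\|\mathbf M^{-1}\|_2\sim\frac{\kappa\tan\theta}{\lambda\theta}.
$$

As $\kappa\to\infty$, it gives $C_1(\lambda)=\sinh2\lambda+O(1)$. For the parameters $\lambda=4$, $\theta=1/3$ used in [4], we have $\kappa_*\approx5740$. The growth reported there up to $\kappa=600$ thus lies in the transient range.

Near $\kappa_*$ the matrix can be exactly singular.

**Corollary 5.2.** For all large $\kappa$ and all $p\ge3\kappa$ there is $\lambda\in\mathbb C$ for which $\mathbf M$ is singular and

$$
\kappa=\big(\tfrac12\theta\cot\theta+o(1)\big)|\lambda|e^{2|\lambda|}\qquad(\kappa\to\infty).
$$

*Proof.* Let $\lambda_0>0$ solve $\frac12\lambda_0e^{2\lambda_0}\theta\cot\theta=\kappa$, so that $\lambda_0\sim\frac12\log\kappa$. Choose $z_0\in i[-\pi/2,\pi/2]$ with $e^{-2z_0}=-ie^{2i\kappa}$. By (5.1),

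$$
Z(\lambda_0+z)=e^{2(z-z_0)}(1+o(1))
$$

uniformly for $|z|\le2$. Rouché's theorem gives a solution of $Z=1$ at $\lambda=\lambda_0+z_0+o(1)$. For this solution $|\lambda|=\lambda_0+o(1)$. ∎

## 6. Analysis of the Trapezoidal Learning Model

We now combine the preceding results to estimate the error of the DNN solution in the model of [4].

**Theorem 6.1.** For every $K\in C(I^2)$ there are constants $\kappa_0$ and $S$, depending only on $K$, such that the following holds for all $\kappa\ge\kappa_0$. Equation (2.1) is uniquely solvable. For all $p\ge\kappa$, $q\in\mathbb N$ and $Y\in C(I)$,

$$
\|y-Y\|_N\le(1+3\sqrt q\,\Lambda S)\|e\|_N+(1+2\Lambda S)\|d\|_\infty, \tag{6.1}
$$

$$
\|y-\widehat Y\|_\infty\le3\sqrt q\,\Lambda S\|e\|_N+(1+2\Lambda S)\|d\|_\infty. \tag{6.2}
$$

One may take $S=4e^{2\Lambda}$ and, if $K$ is Lipschitz,

$$
\kappa_0=\max\{1,\ 9\Lambda(1+2\Lambda+8\Lambda_1)e^{2\Lambda}\}.
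$$

If $\Lambda<1/2$, one may instead take $\kappa_0=1$ and $S=1/(1-2\Lambda)$.

*Proof.* Since $\sigma\ge0.45\kappa$, Theorem 4.4 gives

$$
|g|_w\le S\,|(\mathcal I-\mathcal K_p)g|_w,\qquad g\in C(I), \tag{6.3}
$$

with the first choice of constants. With the second choice, (6.3) follows from $|\mathcal K_pg|_w\le2\Lambda|g|_w$.

By (2.3) and (6.3), $\|g\|_\infty\le(1+2\Lambda S)\|(\mathcal I-\mathcal K_p)g\|_\infty$. Letting $p\to\infty$ at fixed $\kappa$, we recover Ursell's bound in the explicit form

$$
\|g\|_\infty\le(1+2\Lambda S)\|(\mathcal I-\mathcal K)g\|_\infty. \tag{6.4}
$$

Unique solvability follows from the Fredholm alternative.

Finally, (2.2), (2.3) and (6.3) yield

$$
\|y-\widehat Y\|_\infty\le\|d\|_\infty+\Lambda S|e+d|_w\le\|d\|_\infty+\Lambda S\big(3\sqrt q\,\|e\|_N+2\|d\|_\infty\big).
$$

This is (6.2). Since $y-Y=(y-\widehat Y)+e$, it implies (6.1). ∎

Inserting Proposition 3.1 gives the estimate that replaces (2.4).

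**Corollary 6.2.** In the setting of Theorem 6.1, let $K\in C^2(I^2)$ and $y\in\mathcal O^2_\kappa(\tau)$. Then

$$
\max\big\{\|y-Y\|_N,\ \|y-\widehat Y\|_\infty\big\}\le(1+3\sqrt q\,\Lambda S)\|e\|_N+96(1+2\Lambda S)A_2\tau\,\frac{\kappa}{p^2}.
$$

For $p=\lceil\gamma\kappa^\beta\rceil$ the last term is $O(\gamma^{-2}\kappa^{1-2\beta})$. In particular it is $O(1/\kappa)$ for $\beta=1$, where the last term of (2.4) does not decay.

We close the section by checking the sharpness of each part of the estimate. Every trigonometric polynomial is a sine network with one hidden layer. Such networks can therefore take arbitrary values at the training points, and they attain zero loss whenever $\mathbf M$ is invertible.

*The order $\kappa/p^2$.* Let $K\equiv\lambda$ and $y\equiv1$. By (2.2), (2.3) and Proposition 3.2, every $Y$ satisfies

$$
\|e\|_N+(1+2|\lambda|)\|y-Y\|_N\ge\frac{|\lambda|\kappa}{18\sqrt q\,p^2}.
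$$

*The coefficient of the loss.* Taking $f=0$ shows that this coefficient in (6.1) cannot be less than $\|\mathbf M^{-1}\|_2$, which tends to $C_q(K)$. Applying $(\mathcal I-\mathcal V_\pm)^{-1}$ to $(g,0,\dots,0)$ gives

$$
C_q(K)\ge\sqrt{q-1}\,\max_\pm\|V_\pm(\mathcal I-V_\pm)^{-1}\|.
$$

The maximum is positive, so the order $\sqrt q$ is necessary. Since $C_1(\lambda)=\sinh2\lambda+O(1)$ for $\lambda\ge1$, the factor $e^{2\Lambda}$ is necessary too.

*The threshold.* By Corollary 5.2, no threshold that depends only on $\Lambda$ and covers all constant kernels can be $o(\Lambda e^{2\Lambda})$. Ours is $O(\Lambda^2e^{2\Lambda})$ for these kernels as $\Lambda\to\infty$.

## 7. Learning Model with a Wavenumber-Independent Sample Size

Corollary 6.2 uses at least $\kappa$ points, and further smoothness does not improve its order. In this section we remove both limitations. By (2.2), a stable quadrature needs to be accurate only on the exact solution, however the network oscillates during training. We may therefore use a rule of Filon type [3], based on a piecewise version of the spaces in [11]. The main task is to place the nodes so that interpolation is stable at every wavenumber.

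Fix $m\ge1$ and divide $I$ into $n$ panels $[a,a+H)$ of length $H:=2/n$, the last one closed. Define

$$
\delta:=\begin{cases}H/(3m),&\kappa H<2\pi m,\\[2pt] 2\pi\ell/(3\kappa),&\kappa H\ge2\pi m,\end{cases}
$$

where $\ell$ is the largest of $1,2,4,8,\dots$ not exceeding $\kappa H/(2\pi m)$. Then $H/(6m)<\delta\le H/(3m)$.

On each panel take the nodes $a+j\delta$, $0\le j<3m$. These $N:=3mn$ points, denoted by $t_j$, are also the training points, and $\|\cdot\|_N$ now refers to them. Let

$$
\mathbb V:=\Big\{\sum_{\alpha=-1}^1P_\alpha(t)e^{i\alpha\kappa t}:\ P_\alpha\text{ a polynomial of degree less than }m\Big\}.
$$

**Lemma 7.1.** On each panel, interpolation from $\mathbb V$ at the $3m$ nodes is uniquely solvable. The cardinal functions satisfy $\sum_j|\varphi_j|\le B$ on the panel, where $B$ depends only on $m$.

*Proof.* Suppose first that $\kappa H\ge2\pi m$. Since $3\nmid\ell$, the number $e^{i\kappa\delta}$ is a primitive cube root of unity. Numbering the nodes of the panel consecutively, put

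$$
\varphi_j(t):=\frac{1+2\cos\kappa(t-t_j)}{3}\prod_{\substack{l\equiv j\ (\mathrm{mod}\ 3)\\ l\ne j}}\frac{t-t_l}{t_j-t_l}.
$$

These functions lie in $\mathbb V$ and satisfy $\varphi_j(t_l)=\delta_{jl}$. They are bounded on the panel by $(H/(3\delta))^{m-1}\le(2m)^{m-1}$. Uniqueness follows from $\dim\mathbb V=3m$.

Suppose next that $\kappa H<2\pi m$, and put $\vartheta:=\kappa\delta<2\pi/3$. In the variable $x=(t-a)/\delta\in[0,3m]$, the space $\mathbb V$ is the solution space of

$$
\partial_x^m(\partial_x^2+\vartheta^2)^mv=0 .
$$

Interpolation from this space at $0,\dots,3m-1$ is uniquely solvable for every $\vartheta\in[0,2\pi/3]$. For $\vartheta=0$ it is polynomial interpolation. For $\vartheta>0$ it is a confluent Vandermonde system with the distinct points $1,e^{i\vartheta},e^{-i\vartheta}$.

The fundamental system with unit initial data depends continuously on $\vartheta$. The cardinal functions are therefore continuous in $(x,\vartheta)$ on the compact set $[0,3m]\times[0,2\pi/3]$, and hence bounded. ∎

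Extend each $\varphi_j$ by zero outside its panel and put $\Pi g:=\sum_jg(t_j)\varphi_j$. The new quadrature operator is

$$
(\mathcal Qg)(s):=\sum_jW_j(s)K(s,t_j)g(t_j),\qquad W_j(s):=\int_Ie^{i\kappa|s-t|}\varphi_j(t)\,dt. \tag{7.1}
$$

The weights are elementary integrals, independent of $K$ and of the network. Below, $K\in C^m(I^2)$, and $c$ denotes constants depending only on $K$ and $m$.

**Lemma 7.2.** For $g\in C(I)$, $\psi\in L^1(I)$ and $y\in\mathcal O^m_\kappa(\tau)$:

(a) $\|\Pi g\|_{L^1}+\|\mathcal Qg\|_\infty\le c\|g\|_N$ and $\|\mathcal Qg-\mathcal K\Pi g\|_\infty\le cH\|g\|_N$;

(b) $\|(\mathcal K-\mathcal Q)y\|_\infty\le c\tau H^m$;

(c) $\|(\mathcal I-\Pi)\mathcal K\psi\|_{L^1}\le cH\|\psi\|_{L^1}$.

*Proof.* We have $\|\varphi_j\|_{L^1}\le BH$ and $H\sum_j|g(t_j)|\le6m\|g\|_N$. Also, $|K(s,t)-K(s,t_j)|\le\Lambda_1H$ on the support of $\varphi_j$. These inequalities give (a).

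By Lemma 7.1, on each panel $J$,

$$
\sup_J|g-\Pi g|\le(1+B)\inf_{v\in\mathbb V}\sup_J|g-v|. \tag{7.2}
$$

For (b), note that

$$
((\mathcal K-\mathcal Q)y)(s)=\int_Ie^{i\kappa|s-t|}\,(\mathcal I-\Pi)[K(s,\cdot)y](t)\,dt .
$$

Apply (7.2), replacing each $K(s,\cdot)u_\alpha$ by its Taylor polynomial of degree $m-1$.

For (c), write $\mathcal K\psi=a_+e^{i\kappa s}+a_-e^{-i\kappa s}$, where

$$
a_+(s):=\int_{-1}^sK(s,t)e^{-i\kappa t}\psi(t)\,dt,\qquad a_-(s):=\int_s^1K(s,t)e^{i\kappa t}\psi(t)\,dt .
$$

These functions are absolutely continuous, with $\|a_\pm'\|_{L^1}\le(\Lambda+2\Lambda_1)\|\psi\|_{L^1}$. Freezing $a_\pm$ at a point of $J$ produces an element of $\mathbb V$. Thus (7.2) bounds the interpolation error on $J$ by $(1+B)\int_J(|a_+'|+|a_-'|)$. Multiply by $H$ and sum over the panels. ∎

We can now prove the error estimate for the new model. The stability step follows the classical perturbation argument for projection methods [1], which Lemma 7.2 makes uniform in $\kappa$.

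**Theorem 7.3.** Let $K\in C^m(I^2)$, and let $\kappa_0$ be as in Theorem 6.1. There are $n_0$ and $C$, depending only on $K$ and $m$, with the following property. If $\kappa\ge\kappa_0$, $n\ge n_0$ and the solution $y$ belongs to $\mathcal O^m_\kappa(\tau)$, then in the model (7.1) every $Y\in C(I)$ satisfies

$$
\|y-Y\|_N+\|y-\widehat Y\|_\infty\le C\big(\|e\|_N+\tau N^{-m}\big).
$$

*Proof.* Put $g:=y-Y$, $r:=e+d$ and $v:=\mathcal K\Pi g$. By (2.2), $g-v=r+(\mathcal Qg-\mathcal K\Pi g)$. Lemma 7.2(a) gives

$$
\|g-v\|_N\le\|r\|_N+cH\|g\|_N .
$$

Moreover,

$$
(\mathcal I-\mathcal K)v=\mathcal K\Pi(g-v)-\mathcal K(\mathcal I-\Pi)\mathcal K\Pi g .
$$

We apply (6.4), the inequality $\|\mathcal K\psi\|_\infty\le\Lambda\|\psi\|_{L^1}$, and parts (a) and (c) of Lemma 7.2 to obtain

$$
\|v\|_\infty\le c\big(\|g-v\|_N+H\|g\|_N\big).
$$

Together these bounds give $\|g\|_N\le c\|r\|_N+cH\|g\|_N$. Choose $n_0$ so that $cH\le1/2$ for $n\ge n_0$. Then Lemma 7.2(b) yields $\|g\|_N\le c(\|e\|_N+\tau H^m)$.

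Finally, $y-\widehat Y=d+\mathcal Qg$ is bounded by parts (a) and (b) of Lemma 7.2, and $H=6m/N$. ∎

A loss of the same order can be reached by networks whose size is independent of $\kappa$.

**Corollary 7.4.** Under the assumptions of Theorem 7.3, consider sine networks with one hidden layer of width $12n+6$. If the loss of such a network $Y$ is within $\eta$ of the infimum over this class, then

$$
\|y-Y\|_N+\|y-\widehat Y\|_\infty\le c(\eta+\tau N^{-m}).
$$

*Proof.* Extend each $u_\alpha$ to a $2\pi$-periodic function with $W^{m,\infty}$ norm at most $c\tau$. By Jackson's theorem, it is uniformly within $c\tau n^{-m}$ of a trigonometric polynomial of degree $n$. Hence $y$ is within $c\tau n^{-m}$ of a combination of $3(2n+1)$ exponentials with real frequencies. Each exponential requires two sine neurons. By (2.2) and Lemma 7.2, the resulting network has loss at most $c\tau N^{-m}$. Now apply Theorem 7.3 to $Y$. ∎

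No uniformly bounded quadrature achieves a better order. The proof uses the standard bump function argument for lower bounds in numerical integration [7].

**Proposition 7.5.** Let $K\equiv\lambda$ and $\kappa\ge1$. Take any $N$ training points and any linear operator $\mathcal Q$ that uses only values at these points and satisfies $\|\mathcal Qg\|_N\le\Theta\|g\|_N$. Then there is $y\in\mathcal O^m_\kappa(\tau)$ such that, with $f=(\mathcal I-\mathcal K)y$, every $Y$ satisfies

$$
\|e\|_N+(1+\Theta)\|y-Y\|_N\ge c_m|\lambda|\tau N^{-m},
$$

where $c_m>0$ depends only on $m$.

*Proof.* By reflection, we may assume that at least half of the points lie in $[0,1]$. Divide $[-1,0]$ into $2N$ equal cells. At least $N$ of them contain no training point in their interior.

Fix a nonzero smooth function $\psi\ge0$ supported in $(0,1)$, with $\|\psi^{(l)}\|_\infty\le1$ for $0\le l\le m$. Let $u(t)$ be the sum of $\tau(2N)^{-m}\psi(2N(t-a))$ over the left endpoints $a$ of those cells. Then $y:=ue^{i\kappa t}$ belongs to $\mathcal O^m_\kappa(\tau)$, and $\mathcal Qy=0$. For $s\ge0$,

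$$
|d(s)|=|\lambda|\int_Iu\ge\tfrac12|\lambda|\tau(2N)^{-m}\int_0^1\psi .
$$

Thus $\|d\|_N\ge c_m|\lambda|\tau N^{-m}$, and (2.2) completes the proof. ∎

## 8. Conclusive Remarks

The stability hypothesis of [4] holds for every continuous kernel. For smooth data, the error of the trapezoidal model is therefore bounded by a multiple of the training loss plus a term of exact order $\kappa/p^2$. With the quadrature (7.1), the second term has the optimal order $N^{-m}$, and neither the sample size nor the network width needs to grow with the wavenumber.

These estimates control the network $Y$ at the training points and the iterated solution $\widehat Y$ on all of $I$. Between the training points, $Y$ differs from $\widehat Y$ by the computable residual. We have not analyzed whether a particular optimizer reaches a small loss. That is where spectral bias [8] and the multi-grade training of [4, 5] enter.
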